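# Learning coefficients and generalization of quantum re-uploading models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random quantum re-uploading models are biased towards low frequencies, and this bias has been proposed as a protection against overfitting. We determine how much protection depth $L$ leaves by computing the learning coefficient $\lambda$. For realizable targets with Gaussian label noise, the Bayes generalization error from $n$ samples is asymptotically $\lambda/n$. For one qubit with Haar-random gates, we find the density of the output function in closed form, and from it the exact value of $\lambda$ for every realizable target of supremum norm below one. For a generic target of degree $k$, this value is within $1/2$ of $k+\sqrt{L-k}$, whereas a linear model on the same frequencies has $\lambda=L+1/2$. In any fixed Hilbert space, with unrestricted trainable gates and commuting generators carrying $D$ rationally independent frequencies, we prove $\lambda=\Theta(L^{D/(D+1)})$ for every fixed realizable target. For scalar data and symmetric spectra, we also give a finite-sample bound that grows as $\sqrt L$, up to logarithms. The results concern Bayesian and Gibbs training, and do not bound training time.

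## 1 Introduction

Quantum re-uploading (QRU) models alternate trainable gates with gates that encode the data [1]. Their outputs are trigonometric polynomials whose degree grows linearly with the number of layers $L$ [2]. Generalization bounds that count frequencies or trainable gates therefore become informative only when the number of samples exceeds order $L$ [3, 4].

Barthe and Pérez-Salinas [5] observed that random circuits use only about $\sqrt L$ of these frequencies; see also [6]. They suggested that this protects against overfitting, and that the depth should be chosen according to the scale $\sqrt L$. Their analysis describes circuits before training. It leaves open how many degrees of freedom a circuit pays for after it has been fitted to data. Later work gives PAC-Bayes bounds for quantum models [7] and studies double descent under random-matrix assumptions [8], without determining this quantity.

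For Bayesian training the question has a precise form. The generalization error is asymptotically $\lambda/n$, where the learning coefficient $\lambda$ equals half the number of parameters in regular models and can be smaller in singular ones [9, 10]. Exact values are known for a few classical families. These include one-input tanh networks, where Aoyagi and Watanabe found a square-root dependence on the width [11], and deep linear networks [12, 13]. The general theory has been extended to quantum state estimation [14]. To our knowledge, the learning coefficient of QRU models has not been determined before.

In this work we first solve the single-qubit model. We obtain the probability density of its output function and derive an exact formula for $\lambda$. For generic targets, each necessary layer contributes $1$ to $\lambda$, while $M$ redundant layers together contribute about $\sqrt M$.

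We then treat arbitrary Hilbert space dimension and arbitrary commuting data generators. For a fixed realizable target, $\lambda$ grows exactly as $L^{D/(D+1)}$, where $D$ counts the rationally independent frequencies. Finally, for scalar data and symmetric spectra, we show that the square-root saving is already present when there are fewer samples than parameters.

Section 2 fixes the notation. Section 3 treats one qubit and Section 4 treats general models. Section 5 discusses consequences and limitations, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

A QRU model of depth $L$ on $\mathbb C^N$, $N\ge2$, is

$$
U(\theta,x)=W_L\,S(x)\,W_{L-1}\cdots S(x)\,W_0,\qquad h_\theta(x)=\langle0|U^\dagger(\theta,x) HU(\theta,x)|0\rangle .
$$

The parameters are $\theta=(W_0,\dots,W_L)\in SU(N)^{L+1}$, and the observable $H$ is not a multiple of the identity. Data $x\in\mathbb R^d$ enter through commuting traceless generators, not all zero. In their joint eigenbasis,

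$$
S(x)=\operatorname{diag}(e^{i\omega_1\cdot x},\dots,e^{i\omega_N\cdot x}),\qquad \sum_p\omega_p=0 .
$$

A function is *realizable at depth $k$* if it is the output of such a circuit with $k$ layers. It is then realizable at every larger depth, because we may take $|0\rangle$ to be an eigenvector of $S$ and prepend layers with $W=I$.

The prior $\pi$ is the product Haar measure. Inputs are drawn from a distribution $\mathcal D$, and $\|f\|$ is the norm of $L^2(\mathcal D)$. Except in Section 4.2, we assume that the support of $\mathcal D$ contains a nonempty open set. At fixed depth, $\|\cdot\|$ is then equivalent to any norm on the Fourier coefficients.

**Definition 2.1 (Learning coefficient).** For $f$ realizable at depth $L$,

$$
\lambda_L(f)=\lim_{\epsilon\to0}\frac{\log\pi(\|h_\theta-f\|\le\epsilon)}{2\log\epsilon}.
$$

The limit exists by resolution of singularities [9]. It is unchanged if $\pi$ is multiplied by a positive continuous density.

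Its statistical meaning comes from a theorem of Watanabe [9], stated in [10, Lemma 3]. Suppose we observe $n$ independent pairs $(x,f(x)+\xi)$, where $\xi$ is centred Gaussian noise of known variance. Let $G_n$ be the Kullback–Leibler divergence from the true law of a new pair to the posterior predictive law. For a realizable target, a model analytic on a compact parameter set, and an analytic prior,

$$
\mathbb E\,G_n=\frac{\lambda_L(f)}{n}+o(1/n).\tag{1}
$$

These hypotheses hold here, as one sees in Euler angles.

## 3 Single-qubit QRU models

In this section $N=2$, $d=1$, $H=Z$ and $S(x)=e^{-ixZ/2}$. Up to a global phase, $S=\operatorname{diag}(1,z)$ with $z=e^{ix}$. We write $\mathcal T_L$ for the real trigonometric polynomials $h=\sum_{|j|\le L}h_jz^j$, viewed also as Laurent polynomials in $z$. The model outputs exactly the elements of $\mathcal T_L$ bounded by one [15].

### 3.1 Distribution of hypothesis functions

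A strictly positive $P\in\mathcal T_L$ of degree $L$ factors on the unit circle as $P=s\prod_{i=1}^L|z-\alpha_i|^2$, with $s>0$ and $|\alpha_i|<1$. When the $\alpha_i$ are distinct, define

$$
J(P)=\frac{s^{-L}}{\prod_{i,j}(1-\alpha_i\bar\alpha_j)}\;\sum_{I\subseteq\{1,\dots,L\}}\ \prod_{i\in I,\ j\notin I}\left|\frac{1-\alpha_i\bar\alpha_j}{\alpha_i-\alpha_j}\right|^2 .\tag{2}
$$

**Theorem 3.1 (Exact distribution).** *Under $\pi$, almost surely $h_\theta$ has degree $L$, satisfies $\sup|h_\theta|<1$, and $1-h_\theta^2$ has simple zeros. On this set, its density with respect to Lebesgue measure on $\mathcal T_L$ is proportional to*

$$
J(1+h)\,J(1-h).
$$

See Appendix A.1 for the proof. The subsets $I$ label spectral factorizations. These are known to classify the circuits that realize a given function [17, 18], and Theorem 3.1 gives their weights.

The proof shows that the output state is uniformly distributed among pairs of polynomials, conditioned on being normalized at every $x$. This differs from the Dirichlet description proposed in [5]. For example, at $L=2$ the weight of the top frequency of the state is a product of two uniform variables, which is not a Dirichlet marginal.

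### 3.2 Exact learning coefficient

The density is singular where roots collide. If the target has degree $k<L$, then $L-k$ roots of each of $1\pm h$ approach the origin as $h$ approaches the target. The resulting exponent is expressed through

$$
\mu(u)=\min_{m=1,2,\dots}\left(\frac um+\frac{m-1}2\right).
$$

**Theorem 3.2 (Learning coefficient of one qubit).** *Let $f\in\mathcal T_L$ have degree $k$, with $k=0$ for constants, and let $\sup|f|<1$. Let $\zeta$ run over the zeros of $1-f(z)^2$ in $0<|z|<1$, with multiplicities $r_\zeta$. Then*

$$
\lambda_L(f)=k+\frac12+\mu\!\left(\left\lceil\frac{L-k}{2}\right\rceil\right)-\sum_\zeta\left[r_\zeta-\mu\!\left(\left\lfloor\frac{(r_\zeta+1)^2}{4}\right\rfloor\right)\right].\tag{3}
$$

The proof occupies Appendices A.2 and A.3. Simple zeros contribute nothing to the sum. We call $f$ *generic* if all these zeros are simple. This includes all constants, and in each degree it excludes only a proper algebraic subset.

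**Corollary 3.1 (Square-root law).** *Under the hypotheses of Theorem 3.2,*

$$
\sqrt{L-k}\ \le\ \lambda_L(f)\ \le\ k+\sqrt{L-k}+\tfrac12 .
$$

*For generic $f$, the lower bound improves to $k+\sqrt{L-k}$.*

For example, a constant target at $L=100$ has $\lambda=10$. Linear regression on the same frequencies has $\lambda=100.5$ for every smooth positive prior.

## 4 Generalization in general QRU models

### 4.1 Extension to generic data generators

Let $D\ge1$ be the rank of the additive group generated by the differences $\omega_p-\omega_{p'}$. A single harmonic generator has $D=1$. Encoding $d$ features by Pauli rotations on separate qubits gives $D=d$. For scalar data, $D$ counts the incommensurate frequencies, like the number of anharmonic dimensions in [5].

**Theorem 4.1 (Depth exponent).** *There are constants $c,C>0$, depending only on $N$ and the encoding, such that for every $L\ge1$ and every $f$ realizable at depth $k\le L$,*

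$$
c\,L^{D/(D+1)}\ \le\ \lambda_L(f)\ \le\ C\left(k+L^{D/(D+1)}\right).
$$

The two bounds are proved in Appendices A.4 and A.5.

The exponent can be understood as follows. Redundant layers can be arranged to cancel exactly. Perturbing their gates by $t$ creates frequencies of size $m$ only at order $t^m$. To reach accuracy $\epsilon=t^m$, we pay $t^{O(L)}$ in prior mass to stay near the cancelling circuit, and $\epsilon^{O(m^D)}$ to tune the remaining low frequencies. The total exponent $L/m+m^D$ is smallest at $m\approx L^{1/(D+1)}$. The lower bound shows that no other arrangement of gates does better in order of magnitude.

### 4.2 Finite training sets

Equation (1) is asymptotic in $n$. We now give a bound for every $n$, in the case of scalar data $x\in[0,2\pi]$ and $S(x)=e^{ixg}$. We assume $\|H\|\le1$, and that the spectrum of $g$, with multiplicities, is symmetric about zero. This covers weighted sums of single-qubit Pauli generators, harmonic or not. Put

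$$
\sigma_g^2=\operatorname{Tr}(g^2)/N,\qquad K=1+\|g\|+\sigma_g\sqrt L .
$$

**Lemma 4.1 (Prior mass).** *If $f$ is realizable at depth $k\le L$ and $0<\epsilon\le1/2$, then, for an absolute constant $C$,*

$$
-\log\pi\Big(\sup_{[0,2\pi]}|h_\theta-f|\le4\epsilon\Big)\le C\left[NK\log^2\frac K\epsilon+N^2(k+1)\log\frac{k+1}{\epsilon}\right].
$$

Let $\mathcal L_X(\theta)$ be the mean squared error on $n\ge2$ independent samples $(x,f(x)+\xi)$. Here $\mathcal D$ is arbitrary, $f$ is any measurable function bounded by one, and $\mathbb E[e^{s\xi}\mid x]\le e^{\sigma^2s^2/2}$ for all real $s$. We consider the Gibbs measure $\rho\propto e^{-\beta\mathcal L_X}\pi$. It is the stationary law of Langevin dynamics, that is, of gradient flow with isotropic noise.

**Theorem 4.2 (Finite-sample bound).** *Let $0<\beta\le n/(2+4\sigma^2)$. For every $f_k$ realizable at depth $k\le L$,*

$$
\mathbb E_X\mathbb E_{\theta\sim\rho}\|h_\theta-f\|^2\le8\|f-f_k\|^2+\frac C\beta\Big[NK\log^2(Kn)+N^2(k+1)\log\big((k+1)n\big)\Big],
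$$

*where $C$ is an absolute constant.*

Both statements are proved in Appendix A.6. Consider one qubit, fixed noise, a realizable target of degree at most $\sqrt L$, and the largest allowed $\beta$. The error is then $O(\sqrt L\log^2(Ln)/n)$. It tends to zero once $n\gg\sqrt L\log^2L$, although the circuit has $3L+3$ parameters. Prior mass of small teachers has been used in a similar way for classical networks [22].

## 5 Discussion

The design rule of [5] asks for depth of order $k^2$ to reach frequency $k$. Frequency counting suggests that this multiplies the statistical cost by $k$. For one qubit and generic targets, Corollary 3.1 gives $\lambda_{k^2}(f)\le2k$, while $\lambda_k(f)=k+1/2$. The asymptotic cost of the quadratic depth is thus less than a factor of two.

The Gaussian frequency profile does not explain this saving. A linear model with a Gaussian prior of the same profile is regular, so it has $\lambda=L+1/2$. The saving comes from the singularities of the map from gates to functions. These singularities also separate encodings with similar profiles: by Theorem 4.1, harmonic and non-harmonic generators have different depth exponents.

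Our results have several limitations:

- We do not bound the mixing time of Langevin dynamics, and we make no claim about noiseless gradient descent, which can stall [18].
- The sample size at which (1) becomes accurate depends on $L$ and may be very large.
- Theorem 4.2 is only an upper bound.
- The constants in Section 4 depend on $N$, so the results describe depth at fixed width.

No quantum advantage is implied, since classical hierarchical priors also adapt to the degree of a target.

## 6 Conclusions

We have computed the distribution of single-qubit QRU outputs, and their learning coefficient for all targets of supremum norm below one. For general models with commuting generators, we have found the exact depth exponent $D/(D+1)$. Under Bayesian training, redundant layers therefore have a sublinear asymptotic cost. In the harmonic scalar case, this cost is the square root of their number.

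## A Proofs

In Appendices A.1–A.5, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $L$ and $f$, but not on $\epsilon$, unless stated otherwise. We write $V(\alpha)=\prod_{i<j}(\alpha_i-\alpha_j)$, and $V_I$ for the same product restricted to indices in $I$.

### A.1 Proof of Theorem 3.1

The output state is a pair $\psi=(a,b)$ of polynomials of degree at most $L$, and $h=|a|^2-|b|^2$. Put $\Gamma(\psi)=|a|^2+|b|^2\in\mathcal T_L$.

**The law of the state.** We claim that the law of $\psi$ is proportional to $\delta(\Gamma(\psi)-1)\,d\psi$, on the set where the top coefficient vector is nonzero. Here $\delta$ denotes the coarea measure on the level set. For $L=0$ this is the uniform measure on the sphere. For the induction we follow the Jacobian through the usual layer-stripping step [16].

Let $v\in\mathbb{CP}^1$ be the line spanned by the top coefficient. Choose $W_v\in SU(2)$, locally smoothly, with $W_v|1\rangle\in v$. There is a unique representation

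$$
\psi=W_v\,(a',\ \gamma+zb'),
$$

where $\gamma\in\mathbb C$, the pair $\psi'=(a',b')$ has degree at most $L-1$, and the coefficient $\tau$ of $z^{L-1}$ in $b'$ is nonzero. Polar coordinates for the top coefficient give

$$
d\psi\propto|\tau|^2\,dv\,d\psi'\,d^2\gamma .
$$

Moreover,

$$
\Gamma(\psi)=\Gamma(\psi')+|\gamma|^2+2\operatorname{Re}(\bar\gamma zb'),
$$

whose coefficient of $z^L$ is $\bar\gamma\tau$. So the constraint forces $\gamma=0$, regularity of the level set passes from $\psi'$ to $\psi$, and

$$
\delta(\Gamma(\psi)-1)\propto|\tau|^{-2}\,\delta(\gamma)\,\delta(\Gamma(\psi')-1).
$$

The factors $|\tau|^{\pm2}$ cancel. Hence $\psi=W_v\operatorname{diag}(1,z)\psi'$, where $v$ is uniform and $\psi'$ is independent with the depth-$(L-1)$ law. Multiplying $W_v$ on the right by a random diagonal element of $SU(2)$ makes it Haar distributed. This element commutes with $\operatorname{diag}(1,z)$ and preserves the law of $\psi'$. The claim follows.

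**The map $a\mapsto|a|^2$.** Let $P$ be as in (2). The solutions of $|a|^2=P$ are

$$
a=c\prod_{i\in I}(z-\alpha_i)\prod_{j\notin I}(1-\bar\alpha_jz),\qquad|c|^2=s .
$$

Consider a scalar $c$ times a product of $r$ linear factors, each with one free coefficient. The holomorphic Jacobian of its coefficients is $\pm c^r$ times the product of the pairwise resultants of the factors. Applying this to $a$, and integrating out the phase of $c$, gives

$$
da\propto s^L|V_I|^2|V_{I^c}|^2\prod_{i\in I,\,j\notin I}|1-\alpha_i\bar\alpha_j|^2\,ds\,d\alpha .
$$

Apply the same formula to $z^LP=s\prod_i(z-\alpha_i)(1-\bar\alpha_iz)$, treating $\alpha$ and $\bar\alpha$ as independent variables. This gives

$$
dP\propto s^{2L}|V|^2\prod_{i,j}(1-\alpha_i\bar\alpha_j)\,ds\,d\alpha .
$$

Dividing and summing over $I$ shows that $a\mapsto|a|^2$ pushes Lebesgue measure to a constant times $J(P)\,dP$.

**The law of $h$.** Define

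$$
\Delta(h)=h_L\,\operatorname{Disc}\big(z^L(1+h)\big)\operatorname{Disc}\big(z^L(1-h)\big).
$$

The constraint $\Gamma=1$ reads $|a|^2=(1+h)/2$ and $|b|^2=(1-h)/2$. So the density of $h$ is proportional to $J(1+h)J(1-h)$ wherever $\sup|h|<1$ and $\Delta(h)\ne0$.

This set is nonempty, so the analytic function $\theta\mapsto\Delta(h_\theta)$ is not identically zero. It therefore vanishes with probability zero. Finally, $\sup|h|=1$ forces $\Delta(h)=0$. ∎

### A.2 An integral over polynomial roots

For a monic polynomial $Q=z^r+q_1z^{r-1}+\dots+q_r$ with distinct roots $\alpha_i$, put

$$
\Phi(Q)=\sum_{I\subseteq\{1,\dots,r\}}\ \prod_{i\in I,\,j\notin I}|\alpha_i-\alpha_j|^{-2}.
$$

For $w\in\{1,2\}$, set

$$
u=\frac{r(r+1)}2-w\left\lfloor\frac{r^2}4\right\rfloor .
$$

Thus $u=\lfloor(r+1)^2/4\rfloor$ for $w=1$, and $u=\lceil r/2\rceil$ for $w=2$. Related power-sum integrals occur in Tarry's problem [19] and in [11].

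**Lemma A.1.** *Fix $r\ge1$ and $A>0$. Integrating over those $Q$ with all $|q_j|\le\epsilon$ and with roots at mutual distance at least $\epsilon^A$,*

$$
\int\Phi(Q)^w\,dq\lesssim\epsilon^{2\mu(u)}\log^{r+1}(1/\epsilon).
$$

*Proof.* The case $r=1$ is immediate. For $r\ge2$, use the roots as variables, so that $dq=|V|^2d\alpha/r!$. The roots are $O(\epsilon^{1/r})$. By Newton's identities, $p_j=\sum_i\alpha_i^j=O(\epsilon)$ for $j\le r$.

Split the domain into dyadic shells $t/2<\max|\alpha_i|\le t$. Only $O(\log(1/\epsilon))$ shells occur, since $\epsilon^A/2\le t\lesssim\epsilon^{1/r}$. Rescale the roots by $t$. Each term of $\Phi$ has at most $\lfloor r^2/4\rfloor$ factors, so one shell contributes at most

$$
t^{2u}\int_{\Sigma_t}\Phi^w|V|^2\,d\alpha .
$$

Here $\Sigma_t$ is the set where $1/2\le\max|\alpha_i|\le1$, the roots are $\epsilon^A$-separated, and $|p_j|\le\eta_j:=C\epsilon t^{-j}$ for $j\le r$.

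*The integrand.* For $w=1$ it equals $\sum_I|V_I|^2|V_{I^c}|^2$, which is bounded. For $w=2$, observe that

$$
\Phi\,|V|=\sum_I\frac{|V_I|\,|V_{I^c}|}{\prod_{i\in I,\,j\notin I}|\alpha_i-\alpha_j|}.
$$

Suppose $|I|\le|I^c|$. The corresponding term is the modulus of a Cauchy–Vandermonde determinant. Its rows are indexed by $j\notin I$. Its columns are $(\alpha_j-\alpha_i)^{-1}$ for $i\in I$, and $\alpha_j^e$ for $0\le e<|I^c|-|I|$. Expanding these determinants, we obtain for both values of $w$

$$
\Phi^w|V|^2\lesssim\sum_{\mathfrak m}\ \prod_{\{i,j\}\in\mathfrak m}|\alpha_i-\alpha_j|^{-2},\tag{4}
$$

where $\mathfrak m$ runs over the partial matchings of $\{1,\dots,r\}$.

*The constraints.* For $0\le v\le r$, let $\mathcal K_v$ be the compact set where $1/2\le\max|\alpha_i|\le1$ and $p_1=\dots=p_v=0$. A point $\alpha^\circ\in\mathcal K_v$ has more than $v$ distinct nonzero entries. Otherwise their multiplicities would lie in the kernel of an invertible Vandermonde matrix.

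Group the indices according to the value of $\alpha_i^\circ$. As coordinates near $\alpha^\circ$, take one root $c_a$ from each group, together with the offsets of the other roots in that group from $c_a$. Choose $v$ groups with nonzero values $\zeta_a$ and sizes $n_a$. The matrix

$$
\partial p_j/\partial c_a=j\,n_a\zeta_a^{j-1},\qquad 1\le j\le v,
$$

is invertible. Hence $p_1,\dots,p_v$ can replace these $v$ coordinates locally.

In (4), factors joining different groups are bounded. The remaining differences in a matching are independent linear forms in the offsets. Each contributes at most

$$
\int_{\epsilon^A\le|y|\le2}|y|^{-2}\,d^2y=O(\log(1/\epsilon)).
$$

So a neighbourhood of $\alpha^\circ$ contributes $O\big(\log^r(1/\epsilon)\prod_{j\le v}\eta_j^2\big)$.

Cover each $\mathcal K_v$ by finitely many such neighbourhoods. By compactness there is a fixed $\eta_*\in(0,1)$ such that, for every $v$, this cover contains all points of the unit shell with $|p_1|,\dots,|p_v|\le\eta_*$. The $\eta_j$ increase with $j$. Taking $v$ to be the number of $\eta_j$ that are at most $\eta_*$, we get

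$$
\int_{\Sigma_t}\Phi^w|V|^2\,d\alpha\lesssim\log^r(1/\epsilon)\prod_{j\le r}\min(1,\eta_j)^2 .
$$

*The exponent.* Write $t=\epsilon^s$. For small $\epsilon$ we have $s\ge1/(r+1)$. The shell therefore contributes at most a constant times $\epsilon^{2\varphi(s)}\log^r(1/\epsilon)$, where

$$
\varphi(s)=us+\sum_{j\ge1}\max(0,1-js).
$$

This function is convex, piecewise linear, and diverges at both ends of $(0,\infty)$. Its breakpoints are $s=1/m$, where it equals $u/m+(m-1)/2$. Thus $\varphi\ge\mu(u)$, and summing over shells proves the lemma. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.1

Put $M=L-k$, and let $\lambda$ denote the right side of (3).

**Local form of the density.** For $h$ near $f$, each polynomial $z^L(1\pm h)$ has a monic factor $Q_\pm$ of degree $M$ whose roots are near zero. For each $\zeta$, exactly one of these two polynomials has a monic factor $Q_\zeta$ of degree $r_\zeta$ whose roots are near $\zeta$. All these factors depend analytically on $h$. If $M=0$, we omit $Q_\pm$ below.

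In (2), the quantities $s$ and $|1-\alpha_i\bar\alpha_j|$ stay bounded above and below, as do the distances between roots in different clusters. The sum over $I$ then factorizes up to constants, and

$$
J(1+h)J(1-h)\asymp\Phi(Q_+)\,\Phi(Q_-)\prod_\zeta\Phi(Q_\zeta).\tag{5}
$$

**Coordinates.** Translate $Q_\zeta$ so that its roots sum to zero. Call the remaining $r_\zeta-1$ lower coefficients its *reduced coefficients*. They determine $\Phi(Q_\zeta)$ and vanish at $h=f$.

Write $z^L(1\pm h)=Q_\zeta G$ with $G(\zeta)\ne0$. Differentiating at $f$ gives

$$
\delta Q_\zeta\equiv\pm z^L\,\delta h/G\pmod{(z-\zeta)^{r_\zeta}} .
$$

So the differential of the reduced coefficients is an invertible linear function of the first $r_\zeta-1$ Taylor coefficients of $\delta h$ at $\zeta$. Likewise, the differential of the coefficients of $Q_+$, or of $Q_-$, is an invertible real-linear function of $\delta h_{k+1},\dots,\delta h_L$.

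Let $R=\sum_\zeta(r_\zeta-1)$. For $k\ge1$, the polynomial $z^{k+1}f'(z)$ has degree $2k$ and vanishes to order $r_\zeta-1$ at both $\zeta$ and $1/\bar\zeta$. Hence $R\le k$, which is also true for $k=0$.

By Hermite interpolation, a Laurent polynomial of degree at most $k$ can match any such Taylor data at the points $\zeta$, together with the mirrored data at the points $1/\bar\zeta$. Averaging it with its mirror image gives an element of $\mathcal T_k$ with the same data.

Consequently, the following functions form analytic local coordinates on $\mathcal T_L$, centred at $f$:

1. any one of three lists of $M$ complex numbers: the coefficients of $Q_+$, those of $Q_-$, or $h_{k+1},\dots,h_L$;
2. the reduced coefficients of all $Q_\zeta$;
3. a further $2k+1-2R$ suitably chosen real coordinates.

In each such system, $\|h-f\|$ is comparable to the largest coordinate. Note also that

$$
2\lambda=(2k+1-2R)+2\mu(\lceil M/2\rceil)+\sum_\zeta\left[2\mu\big(\lfloor(r_\zeta+1)^2/4\rfloor\big)-2\right].\tag{6}
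$$

**Upper bound on the prior mass.** The function $\Delta(h_\theta)$ is nonzero and analytic on a compact connected manifold. Hence $\pi(|\Delta|\le\delta)\lesssim\delta^c$ for some $c>0$. Choose $B$ so large that $\pi(|\Delta|\le\epsilon^B)\lesssim\epsilon^{2\lambda}$.

Outside this event, $|h_L|$ and both discriminants are $\gtrsim\epsilon^B$. The roots of $z^L(1\pm h)$ are then $O(\epsilon^{-B})$. The product formula for the discriminant shows that the roots of each polynomial are $\epsilon^A$-separated, for some fixed $A$.

In (5), use $\Phi(Q_+)\Phi(Q_-)\le\Phi(Q_+)^2+\Phi(Q_-)^2$. Integrate each term over a cube of side $O(\epsilon)$, in the coordinate system containing the corresponding $Q_\pm$. The integral factorizes.

Apply Lemma A.1 with $w=2$ to $Q_\pm$, and with $w=1$ to each $Q_\zeta$. For the latter we integrate only over reduced coefficients, so we divide the bound by $\epsilon^2$. This is valid because $\Phi$ is translation invariant, and passing from $(q_1,\dots,q_r)$ to $q_1$ and the reduced coefficients preserves volume and fixes the origin. By (6),

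$$
\pi(\|h_\theta-f\|\le\epsilon)\lesssim\epsilon^{2\lambda}\log^{O(1)}(1/\epsilon).
$$

**Lower bound on the prior mass.** Given $r$ and $w$, choose a minimizer $m$ for $\mu(u)$. We may take $m\le r$, because $u\le r(r+1)/2$. Set $t=\epsilon^{1/m}$.

The box $|q_j|\le t^{\max(j,m)}$, $1\le j\le r$, has all sides $O(\epsilon)$ and volume $\asymp t^{r(r+1)+m(m-1)}$. Whenever the roots are $O(t)$, we have $\Phi\gtrsim t^{-2\lfloor r^2/4\rfloor}$. The volume of the box times $w$ such factors is

$$
t^{2u+m(m-1)}=\epsilon^{2\mu(u)}.\tag{7}
$$

For each $\zeta$, confine the reduced coefficients to this box with $r=r_\zeta$ and $w=1$, omitting $q_1$. The centred roots are then at most $2t$ in modulus. The omission divides (7) by $\epsilon^2$.

Confine $h_{k+1},\dots,h_L$ to the box with $r=M$ and $w=2$. We have

$$
z^k(1\pm h(z))=g_\pm(z)\pm\sum_{j=1}^Mh_{-k-j}z^{-j},
$$

where the polynomials $g_\pm$ are bounded away from zero on a fixed disc about the origin. Since $|h_{-k-j}|\le t^j$, all roots of both $Q_+$ and $Q_-$ are $O(t)$, so (7) applies.

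Let the remaining coordinates range over $[-\epsilon,\epsilon]$. By (5) and (6), this set has probability $\gtrsim\epsilon^{2\lambda}$, and on it $\|h-f\|=O(\epsilon)$. This proves Theorem 3.2.

**The corollary.** Choose $m\ge1$ with $m(m-1)\le2u\le m(m+1)$. Then $|u/m-m/2|\le1/2$. Together with the arithmetic–geometric mean inequality, this gives

$$
\sqrt{2u}\le\mu(u)+\tfrac12\le\sqrt{2u+\tfrac14}.
$$

For $u=\lceil M/2\rceil$, the middle term therefore lies in $[\sqrt M,\sqrt M+1/2]$. Finally, $1\le\mu(\lfloor(r+1)^2/4\rfloor)\le r$, where the upper bound comes from $m=r$. So the sum in (3) lies between $0$ and $R\le k$. ∎

### A.4 Proof of the lower bound in Theorem 4.1

Let $\mathfrak g=\mathfrak{su}(N)$, $\nu=N^2-1$ and $\mathcal R(x)=\operatorname{Ad}S(x)$. Let $E_q$ be the real span of products of $q$ matrix entries of $\mathcal R$. Its complexification is spanned by the functions $e^{i\omega\cdot x}$, where $\omega$ is a sum of $q$ differences $\omega_p-\omega_{p'}$, zero included. Thus $\dim E_q$ is of order $(q+1)^D$, with constants depending only on the encoding.

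Put $m=\dim E_q$ and $b=q+1$, and suppose that $\nu mb\le L$. Choose inputs $x_1,\dots,x_m$ such that evaluation $E_q\to\mathbb R^m$ is bijective. We study

$$
\Psi(\theta)=\big(U(\theta,x_i)\big)_{i\le m}\in SU(N)^m .
$$

The argument is a quantitative form of regularization by repeated multiplication; compare [20].

**A Jacobian minor.** Fix a nonzero diagonal $X\in\mathfrak g$ such that $e^{sX}$ is $2\pi$-periodic. Let $P_l=SW_{l-1}\cdots SW_0$. Replacing $W_l$ by $W_le^{sX}$ gives $U^{-1}\partial_sU=\operatorname{Ad}(P_l)^{-1}X$. Define

$$
v_j=\big(\operatorname{Ad}(P_{jb}(x_i))^{-1}X\big)_{i\le m}\in\mathfrak g^m,\qquad \mathcal J=|\det(v_1,\dots,v_{\nu m})| .
$$

We claim that $\mathbb E\,\mathcal J^{-\kappa}<\infty$ for some $\kappa>0$ depending only on $N$.

The adjoint representation is absolutely irreducible. By Burnside's theorem, the matrices $\operatorname{Ad}W$ span $\operatorname{End}\mathfrak g$. We also use the Remez inequality [24]: a polynomial of bounded degree on a cube is smaller than $\delta$ times its maximum on a fraction $O(\delta^c)$ of the cube. Applied in rational charts of $SU(N)$, it gives $\kappa=\kappa(N)>0$ such that

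$$
\mathbb E\,|\phi(\operatorname{Ad}W)|^{-\kappa}\le C\|\phi\|^{-\kappa}
$$

for every nonzero linear functional $\phi$ on $\operatorname{End}\mathfrak g$.

Now let $T$ be a multilinear form in $b$ independent matrices $\operatorname{Ad}W$. Select its largest coefficient and integrate out one matrix at a time. This gives

$$
\mathbb E\,|T|^{-\kappa}\le C_b\|T\|^{-\kappa},\tag{8}
$$

with the *same* exponent $\kappa$.

Condition on the gates with index below $(j-1)b$. They determine $v_1,\dots,v_{j-1}$. Since $\mathcal RX=X$, the vector $v_j$ is the image, under an isometry determined by these gates, of

$$
\big(A_0\,\mathcal R(x_i)^{-1}A_1\cdots\mathcal R(x_i)^{-1}A_q\,X\big)_{i\le m},\tag{9}
$$

where the $A_l$ are the inverse adjoint matrices of the next $b$ gates.

As the $A_l$ range over $\operatorname{End}\mathfrak g$, the vectors (9) span $\mathfrak g\otimes E_q\cong\mathfrak g^m$. Pairing (9) with a unit vector therefore gives a nonzero multilinear form. By compactness, its norm is bounded below uniformly in that vector.

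Choose the unit vector so that its image under the isometry is orthogonal to $v_1,\dots,v_{j-1}$. Then (8) bounds the conditional expectation of $\operatorname{dist}(v_j,\operatorname{span}(v_1,\dots,v_{j-1}))^{-\kappa}$ by a constant. Since $\mathcal J$ is the product of these distances, the claim follows.

**Small sets.** Replace each $W_{jb}$, $1\le j\le\nu m$, by $W_{jb}e^{s_jX}$ with independent uniform angles $s_j$. This preserves $\pi$. The map $s\mapsto\Psi$ is between manifolds of equal dimension, and its Jacobian is $\mathcal J$ evaluated at the shifted gates.

The entries of this map are trigonometric polynomials of bounded degree. By Bézout's theorem, every point has a uniformly bounded number of nondegenerate preimages. The area formula gives

$$
\mathbb E\big[\mathcal J\,1_{\Psi\in\mathcal A}\big]\lesssim\operatorname{Haar}(\mathcal A)
$$

for every measurable $\mathcal A\subseteq SU(N)^m$. Splitting according to whether $\mathcal J\ge\delta$, and optimizing $\delta$, we find

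$$
\pi(\Psi\in\mathcal A)\lesssim\inf_{\delta>0}\left(\frac{\operatorname{Haar}(\mathcal A)}\delta+\delta^\kappa\right)\lesssim\operatorname{Haar}(\mathcal A)^{\kappa/(1+\kappa)} .
$$

If $\|h_\theta-f\|\le\epsilon$, then $|h_\theta(x_i)-f(x_i)|=O(\epsilon)$ for all $i$. For Haar-random $U$, the variable $\langle0|U^\dagger HU|0\rangle$ is a nonconstant linear function of a uniform point in a simplex, so it has bounded density. Thus $\Psi$ lies in a set of Haar measure $O(\epsilon^m)$, and

$$
\lambda_L(f)\ge\frac{\kappa m}{2(1+\kappa)} .
$$

The largest admissible $q$ gives $m$ of order $L^{D/(D+1)}$. If $L<\nu$, a single input already gives $\lambda_L(f)\ge1/2$. ∎

### A.5 Proof of the upper bound in Theorem 4.1

We use nilpotent approximation, as in sub-Riemannian geometry [21]. Let $\ell$ be the largest multiple of $N$ not exceeding $L-k$. The last $L-\ell$ layers can realize $f$. Keeping their gates within $\epsilon$ of such a realization has probability $\gtrsim\epsilon^{\nu(k+N)}$. It remains to make the first $\ell$ layers act almost trivially.

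**A cancelling circuit.** Let $T\in SU(N)$ be a cyclic permutation matrix times a phase. Since $\det S=1$, the matrix $(ST)^N$ is a constant scalar. Set $W_l=Te^{tX_l}$ for $0\le l<\ell$. Up to a phase, the first $\ell$ layers equal

$$
B=e^{tY_{\ell-1}}\cdots e^{tY_0},\qquad Y_l(x)=\operatorname{Ad}(S(x)T)^{-l}X_l .
$$

The space $\mathcal Y_l$ of possible $Y_l$ depends only on $l\bmod N$, and it lies in $\mathfrak g\otimes E_N$.

Let $\mathfrak L_j$ be the span of the brackets of at most $j$ elements of these spaces, with $\mathfrak L_0=0$. Fix an integer $m\ge1$, and consider the graded nilpotent Lie algebra

$$
\mathfrak n=\bigoplus_{1\le j<m}\mathfrak L_j/\mathfrak L_{j-1}.
$$

It is generated by $\mathfrak L_1$. Since $\mathfrak L_j\subseteq\mathfrak g\otimes E_{jN}$, we have $\dim\mathfrak n\le C_0m^D$, where $C_0$ depends only on $N$ and the encoding.

The Baker–Campbell–Hausdorff formula gives

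$$
\log B=\sum_{j<m}t^jZ_j(X)+O(t^m),\qquad Z_j(X)\in\mathfrak L_j,
$$

uniformly in $x$ and in bounded $X$. Identify each $\mathfrak L_j/\mathfrak L_{j-1}$ with a complement of $\mathfrak L_{j-1}$ in $\mathfrak L_j$. Define $F_t(X)\in\mathfrak n$ by dividing the $j$-th component of the displayed sum by $t^j$.

Then $F_t(X)$ is a polynomial in $(t,X)$. Its value $F_0(X)$ is the logarithm of $e^{Y_{\ell-1}}\cdots e^{Y_0}$ in the simply connected group of $\mathfrak n$. Moreover,

$$
|F_t(X)|\le\epsilon\quad\Longrightarrow\quad\sup_x\|B(x)-I\|=O(\epsilon+t^m).\tag{10}
$$

**A regular zero.** We claim that if $\ell\ge2Nm\dim\mathfrak n$, there is an $X^\circ$ with $F_0(X^\circ)=0$ at which $dF_0$ is surjective.

Let $g_l=e^{Y_{l-1}}\cdots e^{Y_0}$ in the nilpotent group. If $X_l=0$, then varying $X_l$ contributes $\operatorname{Ad}(g_l)^{-1}\mathcal Y_l$ to the image of the left-trivialized differential. Later choices do not alter this contribution.

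In one period of $N$ layers, we can append the exponential of any one element of any $\mathcal Y_l$, by setting the other variables to zero. Starting from layer $l$, append in this way a product $g$ of fewer than $m$ exponentials, followed by one period of zeros. This contributes $\operatorname{Ad}(g_l)^{-1}\operatorname{Ad}(g)^{-1}\mathfrak L_1$.

As $g$ varies, these subspaces span $\mathfrak n$, because differentiating in the exponents produces all iterated brackets. So if the differential is not yet surjective, its rank can be increased within $Nm$ layers. After at most $Nm\dim\mathfrak n$ layers it is surjective. Now undo the nontrivial exponentials in reverse order, one per period, and set all remaining variables to zero. This proves the claim.

**The volume.** By the implicit function theorem, the set of $X$ near $X^\circ$ with $|F_t(X)|\le\epsilon$ has measure $\gtrsim\epsilon^{\dim\mathfrak n}$, uniformly for small $t$. The corresponding gates have probability $\gtrsim t^{\nu\ell}\epsilon^{\dim\mathfrak n}$. Taking $t=\epsilon^{1/m}$ and using (10), we obtain

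$$
2\lambda_L(f)\le\nu(k+N)+\frac{\nu\ell}m+C_0m^D .
$$

Choose the largest $m$ with $2NC_0m^{D+1}\le\ell$. If there is none, take $m=1$, for which $\mathfrak n=0$. The bound follows. ∎

### A.6 Proofs of Lemma 4.1 and Theorem 4.2

Here all constants are absolute.

**Proof of Lemma 4.1.** Increasing $k$ by one if necessary, assume $L-k=2\ell$. Moving constant gates to the left, we can write $U=U'B_{2\ell}$. Here $U'$ is a Haar-random circuit of depth $k$. Independently of $U'$, the factor $B_j$ is a product of $j$ matrices $O^\dagger S(x)O$ with independent Haar-random $O$.

By symmetry of the spectrum, $S^{-1}$ is conjugate to $S$ by a constant unitary. So $B_\ell^{-1}$ and $B_\ell$ have the same law as random functions. Consequently, $B_{2\ell}$ has the law of $\tilde B_\ell^{-1}B_\ell$ for two independent copies. We bound the probability that these copies nearly agree on $|0\rangle$, by the usual Cauchy–Schwarz argument for symmetric random walks.

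The function $\phi(x)=B_\ell(x)|0\rangle$ is entire. For $|y|\le1/(2K)$, averaging one layer at a time gives

$$
\mathbb E\|\phi(x+iy)\|^2=\left(\frac{\operatorname{Tr}e^{-2yg}}N\right)^\ell\le(1+4y^2\sigma_g^2)^\ell\le e .
$$

Cover $[0,2\pi]$ by at most $14K$ intervals of half-length $1/(4K)$, with centres $x_a$. Expand

$$
\phi\big(x_a+w/(2K)\big)=\sum_jc_{a,j}w^j .
$$

Parseval's identity on $|w|=1$ and Markov's inequality show that $\sum_{a,j}\|c_{a,j}\|^2\le81K$ with probability at least $1/2$.

On this event, for $|w|\le1/2$, the terms with $j\ge j_0=\lceil\log_2(72\sqrt K/\epsilon)\rceil$ sum to at most $\epsilon/4$ in norm. The other coefficients lie in a ball of radius $9\sqrt K$, in real dimension at most $28NKj_0$. Partition this ball into

$$
\mathcal N\le\exp\big(CNK\log^2(K/\epsilon)\big)
$$

cells of diameter at most $\epsilon/4$.

By Cauchy–Schwarz, both copies satisfy the event and fall in the same cell with probability at least $1/(4\mathcal N)$. They are then uniformly $\epsilon$-close, which means that $\|B_{2\ell}(x)|0\rangle-|0\rangle\|\le\epsilon$ on $[0,2\pi]$.

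By a volume argument, an operator-norm ball of radius $\delta\le1$ in $SU(N)$ has Haar measure at least $(\delta/3)^{2N^2}$. Require each gate of $U'$ to lie within $\epsilon/(k+1)$ of a realization of $f$. The two independent events together imply $|h_\theta-f|\le4\epsilon$, and multiplying their probabilities proves the lemma. ∎

**Proof of Theorem 4.2.** We follow the standard PAC-Bayes argument [23]. Put $\eta=\beta/n$ and $u=h_\theta-f$. The excess loss of one sample is $u^2-2\xi u$. Since $\eta\le1/(4\sigma^2)$, $\eta\le1/2$ and $|u|\le2$,

$$
\mathbb E\big[e^{-\eta(u^2-2\xi u)}\mid x\big]\le e^{-\eta u^2/2}\le1-\eta u^2/4 .
$$

Let $Z_X(\theta)$ be the mean excess loss over the samples. By independence,

$$
\mathbb E_X\exp\big(\beta\|u\|^2/4-\beta Z_X(\theta)\big)\le1
$$

for every $\theta$. The variational formula for relative entropy and Jensen's inequality give

$$
\frac\beta4\,\mathbb E_X\mathbb E_\rho\|u\|^2\le\mathbb E_X\big[\beta\,\mathbb E_\rho Z_X+\operatorname{KL}(\rho\,\|\,\pi)\big].
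$$

The Gibbs measure minimizes the bracket among all probability measures. Compare it with $\pi$ conditioned on $\mathcal A=\{\sup_{[0,2\pi]}|h_\theta-f_k|\le4/n\}$. Since $\mathbb E_XZ_X=\|u\|^2$, we obtain

$$
\mathbb E_X\mathbb E_\rho\|h_\theta-f\|^2\le8\|f-f_k\|^2+\frac{128}{n^2}+\frac4\beta\log\frac1{\pi(\mathcal A)} .
$$

Lemma 4.1 with $\epsilon=1/n$ completes the proof. ∎
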